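\documentclass[11pt,a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Env}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PA}{\operatorname{PA}}
\newcommand{\CH}{\operatorname{CH}}
\newcommand{\SB}{\operatorname{SB}_I}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}{Setting}

\title{A Short Proof of the Stable Blanket Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We study the choice of predictors for a response $Y$ when the data
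  come from environments that differ by interventions in a structural
  causal model. Pfister, Williams, Peters, Aebersold and B\"uhlmann
  introduced the stable blanket for this purpose. Their main theorem
  describes it graphically and asserts that it predicts best among the
  generalizable sets, those whose regression function is the same in
  all environments. We give a short proof in which invariance and
  optimality both follow from cancelling one factor of a density. It
  uses neither an auxiliary environment variable nor the global Markov
  property. The original proof tacitly assumes that generalizable sets
  d-separate $Y$ from the interventions. We state this proviso, show
  that the optimality claim is false in general without it, and
  determine the graphs for which it can be dropped when all
  interventions are allowed.
\end{abstract}

\section{Introduction}

A regression fitted in one environment can fail in another, because
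the mechanisms that generate some of the predictors have changed. If
the mechanism of the response is left alone, regressing on its causal
parents avoids this failure, but it discards the information carried
by its children. The stable blanket of \citet{pfister} specifies which
further predictors to keep. Their Theorem~3.5 makes three claims about
this set: it has an explicit graphical description, it is
generalizable, and no generalizable set has a smaller mean squared
error.\footnote{Statement numbers, and our comments on the original
proof, refer to the arXiv version of November 2019.}

This paper gives a simpler proof. The first two claims are proved as
printed. The third cannot be, because it is false in that generality
(Example~\ref{ex:counter}). The original argument shows that
\emph{intervention stable} sets avoid certain descendants of the
response, and then applies this fact to a set that is only known to be
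\emph{generalizable}. What it establishes is optimality among
intervention stable sets, and hence the printed claim whenever the two
notions agree. We prove this with no further assumption, and in each
environment separately.

\subsection{The cancellation argument}

Remove the intervened children of $Y$ together with their descendants,
and let $X^N$ be the remaining predictors. The joint density of $Y$,
$X^N$ and the intervention variables $I$ is a product with one factor
per variable. No factor that contains $y$ is subject to
intervention. In environment $e$ the density therefore reads
\[
  p_e(i,x^N,y)=h(x^B,y)\,r_e(i,x^N),
\]
where $B$ lists the predictors that share a factor with $y$. When we
condition on $(I,X^N)$, the factor $r_e$ cancels. The result is free
of $e$, which gives invariance. It is also free of the predictors
outside $B$, which gives optimality among subsets of $N$. The set $B$
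turns out to be the stable blanket.

\subsection{Related work}

The proof of \citet{pfister} goes through d-separation. A first case
analysis of paths places the stable blanket inside the Markov blanket,
a second shows that it is intervention stable, and a third, omitted as
similar, does the same for $N$. Their Proposition~3.3 then converts
stability into invariance by adding an environment variable to the
model and applying the global Markov property. A further conditional
independence argument passes from $N$ to the stable blanket.

The closest later work is by \citet{kuehne}. They take the explicit
description as the definition of the stable blanket, and obtain its
invariance from a d-separation involving an environment node and the
global Markov property. They show that it is optimal in each
environment among predictors based on $X^N$, and note that this
recovers the original theorem under faithfulness. The environment-wise
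formulation in Theorem~\ref{thm:main} is thus theirs. \citet{gu} arrive
at a set of the same form as a maximum invariant set under
nondegenerate interventions. Related graphical results appear in
\citet{saengkyongam} for policy learning and in \citet{xiang} for hidden
variables and cycles. Our comparison of proofs is with
\citet{pfister} and with the route described in the main text of
\citet{kuehne}; it does not cover the supplements of \citet{kuehne} and
\citet{gu}.

The ingredients of our argument are classical. Marginalizing a
factorized density to an ancestral set is a step in the proof of the
global Markov property by \citet{lauritzen}. Cancelling the factors
that do not contain a given variable is how \citet{pearl87} computes
its conditional distribution given all others. Obtaining stable
predictors by removing the changing factors is the idea behind the
graph surgery of \citet{subbaswamy}.

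\subsection{Contributions}

We replace the probabilistic part of the original proof, together with
the path analyses that support it, by one cancellation. This part of
our proof does not mention d-separation. One short path argument
remains, because the stable blanket is defined through d-separation,
and it yields the explicit description and intervention stability
together. We also settle the status of the printed optimality
claim. We give a counterexample, and we prove the claim without any
faithfulness condition on exactly those graphs on which it holds for
every model with a rich family of interventions.

\subsection{Outline}

Section~\ref{sec:regression} fixes the regression problem.
Section~\ref{sec:blankets} introduces the causal model, states the
theorem and examines its proviso. All proofs are collected in
Appendix~\ref{sec:proofs}, and Appendix~\ref{sec:densities} deals with
a routine point about null sets.

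\section{Multi-environment regression}\label{sec:regression}

The settings and definitions in this section and the next are those of
\citet{pfister}, with the measure-theoretic conventions spelled out.

\begin{setting}[multi-environment regression]\label{set:regression}
  The predictors $X=(X^1,\dots,X^d)$ take values in a product of
  measurable spaces, and the response $Y$ is real. Each environment
  $e$ in a nonempty set $\Env$ specifies a law $P_e$ of $(X,Y)$, with
  expectation $\E_e$ and $\E_e(Y^2)<\infty$. These laws have densities
  with respect to a common product of $\sigma$-finite measures.
\end{setting}

For $S\subseteq\{1,\dots,d\}$, the risk of $S$ in environment $e$ is
\[
  R_e(S)\coloneqq\E_e\big((Y-\E_e(Y\mid X^S))^2\big).
\]
Conditional expectations are orthogonal projections, so $R_e(S)$ does
not increase when $S$ is enlarged.

\begin{definition}[generalizable and regression optimal sets]
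  A set $S$ is \emph{generalizable} if there is a measurable function
  $f$ such that $\E_e(Y\mid X^S)=f(X^S)$ holds $P_e$-almost surely for
  every $e\in\Env$. We write $\mathbb{O}_{\Env}$ for the collection of
  generalizable sets whose risk under the mixture of the environments
  is smallest among all generalizable sets.
\end{definition}

The mixture weights may be any that keep $Y$ square integrable. For a
generalizable set, $f$ is also the regression function under the
mixture, so the mixture risk is the average of the $R_e(S)$. An
inequality between two generalizable sets that holds in every
environment therefore holds for the mixture.

\section{Stable blankets}\label{sec:blankets}

We now let the environments arise from interventions. Predictors are
identified with their indices, and every node counts as one of its own
descendants.

\begin{setting}[underlying causal model]\label{set:causal}
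  In addition to Setting~\ref{set:regression}, let $\G$ be a directed
  acyclic graph on the coordinates of $W=(I,X,Y)$. The intervention
  variables $I=(I^1,\dots,I^m)$ have no parents, and none of them is a
  parent of $Y$. In environment $e$, the vector $W$ is generated by
  assignments
  \[
    W^v\coloneqq f^v_e(W^{\PA(v)},\varepsilon^v_e)
  \]
  with independent noise variables. The function and the noise law at
  $v$ may vary with $e$ only if $v$ is an intervention variable or a
  child of one. The law of $W$, again denoted by $P_e$, has a density
  with respect to the product measure of Setting~\ref{set:regression},
  extended by $\sigma$-finite factors for $I$ that may depend on $e$.
\end{setting}

As in Definition~3.1 of \citet{pfister}, the parent sets are part of
the model, and an assignment need not use all of its arguments. The
density of $W$ has the usual factorization
\begin{equation}\label{eq:factorization}
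  p_e(w)=\prod_v p^v_e\big(w^v\mid w^{\PA(v)}\big)
\end{equation}
into conditional densities, in which \emph{only the factors of the
intervention variables and of their children depend on $e$}. This is
immediate if the assignments are specified through conditional
densities. Appendix~\ref{sec:densities} checks that the factors can be
chosen in this way when only joint densities are given.

A path in $\G$ is \emph{blocked} by $S$ if it has an inner non-collider
in $S$, or a collider with no descendant in $S$. Two nodes are
\emph{d-separated} by $S$ if every path between them is blocked.

\begin{definition}[intervention stable sets]
  A set $S\subseteq\{1,\dots,d\}$ is \emph{intervention stable} if it
  d-separates $Y$ from each of $I^1,\dots,I^m$.
\end{definition}

Let $K$ be the set of children of $Y$ that have an intervention
variable as a parent, and let $N$ be the set of predictors that descend
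from no member of $K$. These are the sets $\CH^{\mathrm{int}}(Y)$ and
$N^{\mathrm{int}}$ of \citet{pfister}.

\begin{definition}[stable blanket]\label{def:sb}
  The \emph{stable blanket} $\SB(Y)$ is the smallest $S\subseteq N$
  that d-separates $Y$ from each member of $N\setminus S$.
\end{definition}

The explicit candidate for this set is
\[
  B\coloneqq\big(\PA(Y)\cup C\cup\PA(C)\big)\setminus\{Y\},
  \qquad\text{where}\quad C\coloneqq\CH(Y)\cap N
\]
and $\PA(C)$ is the set of all parents of members of $C$.

\begin{theorem}[description, invariance and optimality of the stable
  blanket]\label{thm:main}
  In Setting~\ref{set:causal} the following statements hold.
  \begin{enumerate}
  \item[(i)] The set $B$ is generalizable, and $R_e(B)\leq R_e(S)$ for
    all $S\subseteq N$ and all $e\in\Env$.
  \item[(ii)] The stable blanket exists, equals $B$ and is
    intervention stable.
  \item[(iii)] We have $R_e(B)\leq R_e(S)$ for all intervention stable
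    $S$ and all $e\in\Env$. In particular,
    $\SB(Y)\in\mathbb{O}_{\Env}$ provided that every generalizable set
    is intervention stable.
  \end{enumerate}
\end{theorem}

See Appendix~\ref{sec:proofs} for the proof, which does not depend on
the rest of this section.

\subsection{Generalizable sets that are not intervention stable}

The proviso in part~(iii) follows from the two identifiability
assumptions in Section~3.2 of \citet{pfister}, namely that equal
conditional means imply conditional independence of $Y$ from each
intervention variable, and that faithfulness holds. It is not among
the hypotheses of their Theorem~3.5, but it is used where property~(a)
of their proof is applied to a set $\bar S\in\mathbb{O}_{\Env}$. It
cannot simply be deleted, however large $\Env$ is.

\begin{example}[a generalizable set that beats the stable
  blanket]\label{ex:counter}
  With independent standard normal noise variables, let
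  \begin{gather*}
    I\coloneqq\varepsilon^I,\qquad Y\coloneqq\varepsilon^Y,\qquad
    X^1\coloneqq Y+I+\varepsilon^1,\\
    X^2\coloneqq X^1+\varepsilon^2,\qquad
    X^3\coloneqq Y+X^2-X^1+\varepsilon^3 .
  \end{gather*}
  Here $K=\{1\}$ and all predictors descend from $X^1$. Hence
  $\SB(Y)=\varnothing$, with risk $1$. Only the assignments of $I$ and
  $X^1$ can change, so $X^3=Y+\varepsilon^2+\varepsilon^3$ in every
  environment. Thus $\{3\}$ is generalizable, with regression function
  $x\mapsto x/3$ and risk $2/3$. It follows that
  $\SB(Y)\notin\mathbb{O}_{\Env}$ for every choice of $\Env$.
\end{example}

\subsection{Optimality without faithfulness}

So far $\Env$ has been arbitrary, whereas \citet{pfister} let it
comprise all interventions. On many graphs this makes the proviso
unnecessary, and the following interventions suffice. For $e\in\Env$
and $t\in[-\infty,\infty)$, let $e_t$ arise from $e$ by setting, for
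every $k\in K$,
\[
  X^k\coloneqq
  \begin{cases}
    f^k_e(W^{\PA(k)},\varepsilon^k_e)&\text{if }Y\leq t,\\
    \eta^k&\text{if }Y>t,
  \end{cases}
\]
where the $\eta^k$ are new independent noise variables with fixed
densities. This change is permitted, since both $Y$ and an intervention
variable are parents of $X^k$. We call $\Env$ \emph{rich} if it
contains $e_t$ for all $e\in\Env$ and all $t$. For instance, if the
assignments of a model have conditional densities at all values of the
parents, then the family of all interventions that preserve this
property and the square integrability of $Y$ is rich.

\begin{proposition}[graphs for which no proviso is
  needed]\label{prop:sharp}
  Let $\G$ be a graph as in Setting~\ref{set:causal}. Then
  $\SB(Y)\in\mathbb{O}_{\Env}$ holds for all models with graph $\G$ and
  all rich $\Env$ if and only if
  \begin{equation}\label{eq:condition}
    \CH(Y)=C\cup K .
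  \end{equation}
\end{proposition}

The proof is again in Appendix~\ref{sec:proofs}. Condition
\eqref{eq:condition} says that every child of $Y$ that descends from an
intervened child is itself intervened on. It ensures that the
predictors outside $N$ add no information about $Y$ in the environment
$e_{-\infty}$. We take the use of such an environment from
\citet{kuehne}, who build on \citet{christiansen}. They use it to prove
worst-case optimality, and they identify non-intervened descendants of
intervened children as the obstacle to its existence. Our additional
step is to use finite $t$, which shows that a generalizable set has the
same risk in $e$ as in $e_{-\infty}$.

\section{Discussion}

The stable blanket consists of the predictors that share a factor with
the response once the intervened children and their descendants have
been integrated out. From this point of view, invariance and optimality
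are two consequences of the same formula. The formula determines the
whole conditional distribution of $Y$ given $X^N$, so part~(i) of
Theorem~\ref{thm:main} carries over to other loss functions. It says
nothing about sets that are not contained in $N$.
Example~\ref{ex:counter} shows that such a set can be generalizable and
predict better, and Proposition~\ref{prop:sharp} identifies the graphs
on which rich interventions rule this out.

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Let $A$ be the set of nodes that descend from no member of $K$. It
  contains the parents of each of its members, and it consists of $N$,
  the intervention variables and, by acyclicity, $Y$. Neither $Y$ nor
  any member of $C$ has an intervention variable as a parent, since
  $C\cap K=\varnothing$. Hence $B\subseteq N$.

  (i) Integrate the variables outside $A$ out of
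  \eqref{eq:factorization}, children before parents. At its turn, each
  occurs only in its own factor, which integrates to one. This leaves
  the factors of $A$. Among them, $y$ occurs only in those of $Y$ and
  $C$, whose product $h$ depends only on $(x^B,y)$ and not on $e$. Thus
  \[
    p_e(i,x^N,y)=h(x^B,y)\,r_e(i,x^N).
  \]
  The factor $r_e$ cancels in the conditional density of $Y$. With
  $\mu^Y$ the reference measure for $Y$, we get $P_e$-almost surely
  \begin{equation}\label{eq:cancel}
    \E_e(Y\mid I,X^N)
    =\frac{\int y\,h(X^B,y)\,\mu^Y(dy)}{\int h(X^B,y)\,\mu^Y(dy)}
    \eqqcolon g(X^B),
  \end{equation}
  where $g$ is set to zero wherever the ratio is undefined. By the
  tower property, $\E_e(Y\mid X^B)=\E_e(Y\mid X^N)=g(X^B)$ for every
  $e$. So $B$ is generalizable, and $R_e(B)=R_e(N)\leq R_e(S)$ for all
  $S\subseteq N$.

  (ii) Suppose that $S\subseteq N$ d-separates $Y$ from each member of
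  $N\setminus S$. Then $S$ contains $\PA(Y)\cup C$, because these nodes
  are adjacent to $Y$. It therefore blocks no path
  $Y\to X^c\leftarrow X^j$ with $c\in C$, and so contains every such
  $j$. Hence $S\supseteq B$.

  It remains to show that $B$ blocks every path $Y,v_1,v_2,\dots$ that
  ends in $A\setminus B$; this covers both $N\setminus B$ and the
  intervention variables. If $v_1\notin A$, then $Y\to v_1$ and no
  descendant of $v_1$ lies in $A$. The path cannot follow the arrows to
  its end, and its first collider, a descendant of $v_1$, blocks it. If
  $v_1\in A$, then $v_1\in\PA(Y)\cup C\subseteq B$ blocks the path
  unless it is a collider. In that case $v_2$ is a parent of
  $v_1\in C$, and hence a non-collider in $B$.

  (iii) If $S$ contains a descendant of some $k\in K$, it fails to
  block a path $I^\ell\to X^k\leftarrow Y$. So, as \citet{pfister}
  observed, intervention stable sets are subsets of $N$, and (i)
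  applies to them.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
  Assume \eqref{eq:condition} and let $\Env$ be rich. Fix $e\in\Env$,
  write $\bar e=e_{-\infty}$, and let $S$ be generalizable with
  regression function $f$. We first show that
  \begin{equation}\label{eq:samerisk}
    R_e(S)=R_{\bar e}(S).
  \end{equation}
  Generate $e$, $\bar e$ and $e_t$ from the same noise variables. Since
  $Y$ descends from no member of $K$, it is the same in all three. The
  predictors in $e_t$ agree with those in $e$ on $\{Y\leq t\}$ and with
  those in $\bar e$ on $\{Y>t\}$. For each measurable $D$, the variable
  $(Y-f(X^S))\one_D(X^S)$ has mean zero in both $e_t$ and
  $\bar e$. Subtracting the two means gives
  \[
    \E_e\big((Y-f(X^S))\one_D(X^S)\one_{\{Y\leq t\}}\big)
    =\E_{\bar e}\big((Y-f(X^S))\one_D(X^S)\one_{\{Y\leq t\}}\big).
  \]
  The sets $D\times(-\infty,t]$ form a generating $\pi$-system that
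  contains a sequence increasing to the whole space. Hence the finite
  signed measures
  \[
    (y-f(x^S))\,P_e(dx^S,dy)\qquad\text{and}\qquad
    (y-f(x^S))\,P_{\bar e}(dx^S,dy)
  \]
  coincide. Both risks are finite, so we may integrate $y-f(x^S)$
  against these measures. This proves \eqref{eq:samerisk}.

  In $\bar e$, the factors of $K$ in \eqref{eq:factorization} are the
  densities of the $\eta^k$. By \eqref{eq:condition}, the full density
  of $W$ is then $h(x^B,y)$ times a function free of $y$. The
  cancellation in \eqref{eq:cancel} gives
  $\E_{\bar e}(Y\mid I,X)=g(X^B)$, so
  $R_{\bar e}(B)\leq R_{\bar e}(S)$. Applying \eqref{eq:samerisk} to
  both $B$ and $S$ yields $R_e(B)\leq R_e(S)$. As $e$ and $S$ were
  arbitrary, $B\in\mathbb{O}_{\Env}$.

  Conversely, suppose there is a $j\in\CH(Y)\setminus(C\cup K)$. Take
  independent standard normal noise variables, put
  $X^j\coloneqq Y+\varepsilon^j$, and let every other variable equal its
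  own noise. (To make each assignment use all of its arguments,
  multiply each noise variable by the product of the signs of the
  parents, with $\operatorname{sign}(0)=1$. This changes no conditional
  law.) Let $\Env$ be any rich family for this model. The assignments
  of $Y$, $C$ and $j$ never change. Hence $g=0$ in \eqref{eq:cancel} and
  $R_e(B)=1$ for all $e$, while $\{j\}$ is generalizable with risk
  $1/2$. So $B\notin\mathbb{O}_{\Env}$.
\end{proof}

\section{Choice of conditional densities}\label{sec:densities}

We verify \eqref{eq:factorization} when only joint densities are
assumed. Let $\mu^v$ be the reference measure at node $v$, and let
$\kappa^v_e(\,\cdot\mid z)$ be the law of $f^v_e(z,\varepsilon^v_e)$. By
independence of the noise variables,
$\kappa^v_e(\,\cdot\mid W^{\PA(v)})$ is the conditional law of $W^v$
given its predecessors in a causal ordering. Let $p^v_e$ be any
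conditional density of $W^v$ given its parents, such as the ratio of
the marginal densities, replaced by a fixed probability density where
the denominator is zero or infinite. For each measurable $D$ we then
have
\begin{equation}\label{eq:kernel}
  \kappa^v_e(D\mid W^{\PA(v)})
  =\int_D p^v_e(u\mid W^{\PA(v)})\,\mu^v(du)
  \qquad P_e\text{-almost surely}.
\end{equation}
By induction along the ordering, the product of the $p^v_e$ gives the
correct probability to every rectangle, and so is a density of $W$.

Now let $v$ be $Y$ or a predictor with no intervention parent, so that
$\kappa^v_e=\kappa^v$ does not depend on $e$. A family of probability
measures dominated by a $\sigma$-finite measure is dominated by a
countable mixture of its own members \citep{halmos}. Let $Q$ be such a
mixture of the laws of $(X,Y)$, and let $p^v$ be a conditional density
of $W^v$ given its parents under $Q$. Since $\kappa^v$ is also the
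conditional law under $Q$, equation \eqref{eq:kernel} holds with $p^v$
almost surely under $Q$, and hence under every $P_e$. We may therefore
take $p^v_e=p^v$ for all $e$.

\end{document}
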